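# A Short Runtime Analysis of the (1+1) Evolutionary Algorithm with Greedy Q-learning on OneMax+ZeroMax

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extra objective can speed up an evolutionary algorithm, but it can also lead the algorithm away from the optimum. The EA+RL method uses reinforcement learning to decide which objective to follow. OneMax+ZeroMax tests this method with an extra objective that always points the wrong way.

Antipov, Buzdalov and Doerr showed that the $(1+1)$-EA controlled by greedy Q-learning with discount factor $\gamma<1/(N-1)$ solves this problem in expected time at most $(1+C)eN\log N\approx 3.12eN\log N$.

We give a short, self-contained proof that compares the distances travelled towards and away from the optimum. It yields the bound $3.01eN\log N$ for every $N\ge 2$. For large $N$ it yields the factor $1+e/(e-1)\approx 2.582$ in place of $3.12$. A separate argument shows that this factor is exact.

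## 1 Introduction

An optimization problem often comes with extra objectives besides the *target* objective. They can remove local optima [8] or guide the search when the target objective gives little information.

### 1.1 Selection of Extra Objectives

Extra objectives can be optimized simultaneously [8] or in turns [7]. If some of them may be harmful, the algorithm has to discover which ones during the run. The EA+RL method of Buzdalova and Buzdalov [4] does this by letting a learning agent choose one objective in each iteration.

### 1.2 Q-learning in EA+RL

A Q-learning agent [11] keeps a score $Q(s,i)$ for each state $s$ and action $i$. A *greedy* agent takes an action with the highest score. It then moves this score towards the reward received plus the discounted best score of the next state. In EA+RL the actions are the objectives, and the reward is the change of the target objective.

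## 2 Problem and Algorithm

For a bit string of length $N\ge 2$, the target objective $f_1$ (OneMax) counts the one-bits, and the extra objective $f_0=N-f_1$ (ZeroMax) counts the zero-bits. The *state* is the OneMax value of the current string. Fig. 1 shows the algorithm studied in [1]. Throughout, $0<\alpha<1$ and $0\le\gamma<1/(N-1)$. The running time $T$ is the number of iterations, and logarithms are natural.

```
X ← the all-zero string;  Q ← the all-zero table
while f_1(X) < N do
    s ← f_1(X)
    i ← an index in {0,1} maximizing Q(s,i), ties broken by a fair coin
    Y ← X with each bit flipped independently with probability 1/N
    if f_i(Y) ≥ f_i(X) then X ← Y
    s' ← f_1(X)
    Q(s,i) ← (1 − α) Q(s,i) + α (s' − s + γ max_j Q(s',j))
end while
```

**Fig. 1.** The $(1+1)$-EA with objectives chosen by greedy Q-learning

Buzdalov, Buzdalova and Shalyto [3] analyzed this problem for one-bit mutations. For the algorithm of Fig. 1, Antipov, Buzdalov and Doerr [1, Theorem 6] obtained
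$$E(T)\le(1+C)eN\log N,\qquad C=2.115\ldots$$
They compute the transition probabilities, approximate them within a factor of $8/7$, and estimate four sums of them. They then bound the drift of a potential that records both the fitness and the set of learned states. This takes two uses of Jensen's inequality and a numerical search for $C$. We know of no other proof. Later analyses such as [2, 10] concern modified algorithms and other problems.

The hard step in [1] is to show positive drift in every iteration spent in an unlearned state. We avoid this step by bounding the total damage that each state causes over the whole run. Three elementary estimates for one mutation then suffice. We need no formulas for transition probabilities, no potential on the learned states and no constant to tune.

Some ingredients are known. The learning lemma comes from [1, 3] and is proved again below. Bounding the repeated visits to each state is familiar from analyses of one-bit mutations, see for example [2]. Measuring distance by the reciprocal of the expected progress is the idea of variable drift, which was applied to OneMax in [5, 9]. The fitness part of the potential in [1] is of this kind too.

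## 3 Learning Lemma

As in [1], a state is *learned* once the algorithm has left it, and *unlearned* until then.

**Lemma 1.** *In an unlearned state the objective is chosen by a fair coin. In a learned state it is always OneMax.*

*Proof.* We show that at the start of each iteration, every $s<N$ satisfies
$$Q(s,0)\le 0\le Q(s,1)\le N-1-s,$$
and that $Q(s,0)<Q(s,1)$ exactly when $s$ is learned. This holds initially. An iteration from $s$ to $s'<N$ with objective $f_i$ replaces $Q(s,i)$ by $(1-\alpha)Q(s,i)+\alpha y$, where
$$y=s'-s+\gamma Q(s',1).$$
If $s$ is unlearned and $s'=s$, then $y=0$ and nothing changes. Otherwise $s$ is learned after the iteration, and there are two cases.

*Case $i=1$.* Here $0\le s'-s\le y\le N-1-s$, so the bounds persist. Before the update, at least one of $Q(s,0)<0$, $Q(s,1)>0$ and $s'>s$ holds. Each of these gives $Q(s,0)<Q(s,1)$ after it.

*Case $i=0$.* Here $s$ was unlearned, so $s'<s$ and $y\le-1+\gamma(N-1)<0$. Thus $Q(s,0)$ becomes negative. □

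## 4 Bounds for One Mutation

Suppose a mutation in state $s<N$ flips $A$ one-bits and $B$ zero-bits. These two numbers are independent, with means $s/N$ and $(N-s)/N$. Let $\Delta=B-A$. Under OneMax the state rises by $\Delta^+=\max(\Delta,0)$, and under ZeroMax it falls by $\Delta^-=\max(-\Delta,0)$. Put
$$p_s=P(\Delta\ne0),\qquad q=1-\frac1N,\qquad w_s=\frac{N}{(N-s)\,q^s},\qquad \mu=\frac e{e-1}.$$
Note that $w_s$ increases with $s$. Part (a) of the next lemma is standard [9].

**Lemma 2.** *For every $s<N$:*

(a) $E(\Delta^+)\ge 1/w_s$;

(b) $E(\Delta^-)\le\mu p_s$;

(c) $p_s\ge N/w_{N-1}$.

*Proof.* (a) We have $E(\Delta^+)\ge P(A=0)E(B)=1/w_s$.

(b) Some bit flips with probability $\rho=1-q^N\ge1/\mu$. If this happens and $\Delta=0$, then bits of both kinds flip. Hence
$$p_s\ge\rho-P(A\ge1)P(B\ge1)\ge\rho-\rho\,\frac{N-s}{N}=\rho\,E(A)\ge\frac{E(\Delta^-)}{\mu}.$$

(c) Exactly one bit flips with probability $q^{N-1}=N/w_{N-1}$. □

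## 5 Runtime Analysis

Place the states $0,\dots,N$ on a line, with distance $w_s$ between $s$ and $s+1$. Substituting $d=N-s$ and using $\sum_{d\ge1}q^d/d=-\log(1-q)$, we see that the line has length
$$W=\sum_{s=0}^{N-1}w_s=q^{-N}N\sum_{d=1}^N\frac{q^d}{d}\le q^{-N}N\log N. \tag{1}$$

Let $U$ and $D$ be the total distances that the algorithm travels up and down this line. Its net displacement never exceeds $W$, so
$$U\le W+D. \tag{2}$$

Let $T_i$ count the iterations that use $f_i$, so that $T=T_0+T_1$. Each of $U,D,T_0,T_1$ is a sum of non-negative contributions of single iterations. We may therefore take expectations term by term, conditioning on the past and on the chosen objective, without assuming that $T$ is finite.

### 5.1 Iterations with OneMax

A OneMax iteration in state $s$ travels at least $w_s\Delta^+$ upwards, because the distances increase along the line. By Lemma 2(a), this is at least $1$ in expectation. With (2) we get
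$$E(T_1)\le E(U)\le W+E(D). \tag{3}$$

### 5.2 Iterations with ZeroMax

By Lemma 1, ZeroMax is used in state $s$ only during the first stay there, when the objective is chosen by a fair coin. A mutation with $\Delta\neq0$ is accepted by exactly one of the two objectives, so each iteration ends this stay with probability $p_s/2$. The expected number of ZeroMax iterations in $s$ is therefore at most
$$\sum_{k\ge0}\frac12\left(1-\frac{p_s}2\right)^k=\frac1{p_s}.$$

For $s\ge1$, each of these iterations travels at most $w_{s-1}\Delta^-$ downwards. By Lemma 2(b), this is at most $\mu p_sw_{s-1}$ in expectation. The factors $p_s$ cancel, and Lemma 2(c) bounds the number of iterations:
$$E(D)\le\mu\sum_{s=1}^{N-1}w_{s-1}=\mu(W-w_{N-1}),\qquad E(T_0)\le\sum_{s=0}^{N-1}\frac1{p_s}\le w_{N-1}. \tag{4}$$

Together, these estimates give the main theorem of [1] with a smaller constant.

**Theorem 1.** *For all $N\ge2$, $0<\alpha<1$ and $0\le\gamma<1/(N-1)$, the running time of the algorithm of Fig. 1 satisfies*
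$$E(T)\le 3.01\,eN\log N.$$
*Moreover, $E(T)\le(1+\mu)\,q^{-N}N\log N=(1+\mu+o(1))\,eN\log N$.*

*Proof.* By (3) and (4), and since $\mu>1$,
$$E(T)\le W+\mu(W-w_{N-1})+w_{N-1}\le(1+\mu)W. \tag{5}$$
The second claim follows from (1), because $q^{-N}$ decreases to $e$. For $N\ge4$ it implies the first claim, as $(1+\mu)(4/3)^4<8.17<3.01e$.

For $N=2$ and $N=3$ the distances $w_s$ are $(1,4)$ and $(1,\frac94,\frac{27}4)$. The middle expression in (5) is then less than $11$ and $22$ respectively, while $3eN\log N$ exceeds $11$ and $26$. □

## 6 Tightness and Comparison with Experiments

The proof of the upper bound is now complete. As a supplement, we show that it loses nothing in the leading term. We count the stays in each state, in the spirit of the level-visiting method of Doerr and Kötzing [6].

**Theorem 2.** *Under the assumptions of Theorem 1, $E(T)=(1+\mu+o(1))\,eN\log N$.*

*Proof.* Only the lower bound remains. Fix an integer $K\ge1$ and consider a state $s=N-d$ with $K<d\le N/\log N$. All $o(1)$ terms are uniform in $s$.

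*States are rarely skipped.* Let $u\ge s$ and consider a mutation in a state below $u$. Mutate the one-bits of the parent first. Then mutate its zero-bits one at a time, and pause if the string reaches $u$ ones. At that point at most $N-u\le d$ bits remain to be mutated. So an offspring with at least $u$ ones has exactly $u$ ones with conditional probability at least $1-d/N$.

Given the past, the objective is independent of the mutation, and $T$ is almost surely finite by Theorem 1. Hence, whenever the algorithm is below $u$, the first state it reaches in $\{u,\dots,N\}$ is $u$ with probability $1-o(1)$, whatever the past.

*First departures are falls.* Let $Z$ be Poisson with mean $1$, and let $0\le k\le K$. In state $s+k$, the variable $A$ converges in distribution to $Z$, and $P(B\ge1)=o(1)$. The first departure from this state has the law of $\Delta$ given $\Delta\ne0$, since each non-zero value is accepted with probability $1/2$. So it is a fall to a state at most $s$ with probability $c_k+o(1)$, where $c_k=P(Z\ge k\mid Z\ge1)$.

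*Falls cause new stays.* By these two observations, the following all happen with probability at least $c_k-o(1)$:

- neither $s$ nor $s+k$ is skipped when it is first reached or passed;
- the first departure from $s+k$ is a fall to a state at most $s$;
- counting from the landing state on, the first state in $\{s,\dots,N\}$ is $s$.

In this event the algorithm enters $s$ when $s$ is already learned. Different values of $k$ give different entries, because $s+k$ is the last state in $\{s,\dots,N\}$ occupied before the entry. The expected number of stays in the learned state $s$ is thus at least $\sum_{k=0}^Kc_k-o(1)$.

Given the past, each such stay has expected length $1/P(\Delta>0)$, and
$$P(\Delta>0)\le P(A=0)P(B\ge1)+P(B\ge2)\le\frac dN\left(q^s+\frac dN\right)=(1+o(1))\frac d{eN}.$$
The sum of $1/d$ over $K<d\le N/\log N$ is $(1-o(1))\log N$. Therefore
$$\liminf_{N\to\infty}\frac{E(T)}{eN\log N}\ge\sum_{k=0}^Kc_k.$$
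As $K\to\infty$, the right side tends to $1+E(Z\mid Z\ge1)=1+\mu$. □

Theorem 2 explains why the running times measured in [1] exceed $2eN\log N$. Near the optimum almost every state causes one fall. Falls of length one would double the running time, but their mean length tends to $\mu\approx1.582$.

In [1, Table 1], for $\gamma=1/N$, the average running time divided by $eN$ grows from $14.38$ at $N=10^3$ to $32.10$ at $N=10^6$. This is a slope of about $2.56$ against $\log N$, close to $1+\mu$. At $N=10^6$ the second bound of Theorem 1 exceeds the measured average by about 11%, compared with 34% for the bound of [1].

## 7 Conclusion

We gave a short proof of the bound of Antipov, Buzdalov and Doerr on OneMax+ZeroMax, valid for every $N\ge2$, every learning rate in $(0,1)$ and every discount factor $\gamma<1/(N-1)$. Each state causes at most one fall, and the expected number of levels lost is at most $e/(e-1)$. Regaining these levels multiplies the bound for the plain $(1+1)$-EA by $1+e/(e-1)$, and this factor is asymptotically exact.

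The discount factor enters only through Lemma 1. The experiments in [1] suggest similar behaviour for larger $\gamma$, which our proof does not cover.
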